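\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\p}{\partial}
\newcommand{\tO}{\widetilde{\Omega}}
\newcommand{\rf}{\mathrm{r}}
\newcommand{\psc}{\psi_{\mathrm{sc}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\divg}{div}

\title{Global exact controllability of an analytic soap bubble at low Reynolds number from a small part of the wall:\\ The two-dimensional case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a closed interface with surface tension that separates two Stokes fluids, of arbitrary positive viscosities, in a smooth bounded domain of $\R^2$. The only control is the fluid velocity on an arbitrarily small open part of the wall. The no-slip condition holds on the rest. We prove that any real-analytic bubble can be steered exactly to any other real-analytic bubble of the same area, in any prescribed time and without contact with the wall. The two shapes need not be close, and no bound is imposed on the control. When the surface tension is positive, every smooth solution is analytic at positive times, so that these shapes form the whole reachable set. The proof brings the bubble near the active part of the wall and makes the interface revolve along itself. During this motion the control creates, and then removes, a ring of singularities of the Schwarz function. The nonlinear problem is solved by a Cauchy--Kovalevskaya argument that runs in both directions of time.
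\end{abstract}

\tableofcontents

\section{Introduction}

A bubble in a very viscous liquid is deformed by the flow around it, while surface tension pulls it back to a round shape. Court~\cite{Cou22} showed that, near a circle, this relaxation can be given any exponential rate by a feedback force distributed over the whole interface. Here we ask what can be achieved without acting on the interface at all. The liquid is stirred through a small piece of the wall of the container, and we determine, in dimension~2, the shapes that the bubble can be given exactly in a prescribed time.

\subsection{The model}

Let $\Omega\subset\R^2$ be a smooth bounded connected open set, and let $\Sigma$ be a nonempty open subset of $\p\Omega$. A \emph{bubble} is a smooth Jordan curve $\Gamma$ whose interior $\Omega^-$ satisfies $\overline{\Omega^-}\subset\Omega$. Its area is that of $\Omega^-$. It is \emph{analytic} if it is the image of the unit circle $\T$ by a real-analytic embedding. We set $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The fluid in $\Omega^\pm$ has viscosity $\nu=\nu^\pm>0$ and stress tensor $\sigma(u,p)=2\nu\varepsilon(u)-p\,\mathrm{I}$, where $\varepsilon(u)$ is the symmetric gradient. The system is
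\begin{subequations}\label{main}
\begin{align}
-\divg\sigma(u^\pm,p^\pm)=0\quad\text{and}\quad\divg u^\pm&=0&&\text{in }\Omega^\pm(t),\label{main-a}\\
u^+&=g&&\text{on }\p\Omega,\quad \operatorname{supp}g(t)\subset\Sigma,\label{main-b}\\
[u]=0\quad\text{and}\quad-[\sigma(u,p)]n&=\mu\kappa n&&\text{on }\Gamma(t),\label{main-c}\\
V&=u\cdot n&&\text{on }\Gamma(t).\label{main-d}
\end{align}
\end{subequations}
Here $[\varphi]=\varphi^+-\varphi^-$, the unit normal $n$ points into $\Omega^+$, and $V$ is the normal velocity of $\Gamma(t)$. The curvature $\kappa$ is negative for a circle, and $\mu\ge0$ is the surface tension coefficient. The state is the curve $\Gamma(t)$ and the control is $g$.

Controls have zero total flux and are piecewise continuous on $[0,T]$ with values in $C^\infty(\p\Omega)$. A \emph{solution} is a family of bubbles satisfying~\eqref{main}, with a parameterization that is continuous on $[0,T]$ with values in $C^1(\T)$ and piecewise $C^1$ on $(0,T]$ with values in $C^\infty(\T)$. Absence of contact with the wall is thus part of the definition. At each time, $u$ is determined by $(\Gamma,g)$ and is smooth up to the interface from both sides.

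For $\mu>0$ and $g=0$, a solution starts from every smooth bubble and exists for a short time, see Pr\"uss and Simonett~\cite[Chapter~12]{PS16}. Unbounded geometries are treated in~\cite{MP21,BM25}.

\subsection{Main result}

Denote by $\mathcal{C}_A$ the set of analytic bubbles of area $A$.

\begin{theorem}\label{th1}
Let $\nu^\pm>0$, $\mu\ge0$ and $T>0$. For all $\Gamma_0,\Gamma_1\in\mathcal{C}_A$, there exist a control $g$ supported in $\Sigma$ and a solution of system~\eqref{main} on $[0,T]$ such that
\[
\Gamma(0)=\Gamma_0,\qquad\Gamma(T)=\Gamma_1 .
\]
\end{theorem}

With positive surface tension, no other target is possible, and the initial shape need not be analytic.

\begin{theorem}\label{th2}
Let $\nu^\pm>0$ and $\mu>0$. Let $\Gamma_0$ be a bubble of area $A$ from which some solution starts (by~\cite{PS16}, any smooth bubble). Then, for every $T>0$,
\[
\{\Gamma(T)\ :\ \Gamma\text{ solves~\eqref{main} for some control, and }\Gamma(0)=\Gamma_0\}=\mathcal{C}_A .
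\]
\end{theorem}

In particular, the bubble can be brought in an arbitrarily short time onto any circle belonging to $\mathcal{C}_A$, where it then stays at rest with $g=0$. It can also be brought onto any other trajectory of the same area. Our controls are open-loop, and we do not estimate their size. We control the curve, and not the position of each particle along it.

For this model, the closest result is the local stabilization theorem of~\cite{Cou22}. Approximate controllability of a linearized system with inertia, again by forces on the interface, is studied in~\cite{Cou23}. Krstic~\cite{Krs26} stabilizes from a wall the linearization around a flat interface in a channel. For other free boundaries with surface tension, we mention the local exact control of water waves by a pressure on the free surface~\cite{ABH18}, and the null controllability of a linearized Stefan problem~\cite{GM22}.

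When $\mu=0$ and $\nu^+=\nu^-$, the interface is a passive curve. In that case Glass and Horsin~\cite{GH16} proved approximate controllability from $\Sigma$, in dimensions 2 and~3, following their work on the Euler equations~\cite{GH10}. They observed that exact controllability fails between smooth curves, because analytic curves stay analytic~\cite[Remark~2.8]{GH16}. Theorem~\ref{th1} shows that, from an analytic bubble in the plane, analyticity and area are the only obstructions. To our knowledge it is new even in this passive case. The recent preprints~\cite{NS26a,NS26b} on global controllability with no-slip walls deal with the velocity of a single fluid.

\subsection{Method}

The flows that can be produced from $\Sigma$ are analytic throughout $\Omega$. Their traces on a bubble form a dense but very thin subspace, so the difficulty is to pass from approximate to exact control. One cannot count on dissipation for this. At leading order, surface tension acts as a multiple of $|\p_s|$, and the half-heat equation is not null controllable from a proper arc~\cite{Koe17}.

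We use Coron's return method~\cite{Cor96}. The reference motion carries $\Gamma_0$ close to $\Sigma$, makes the interface revolve along itself, and ends at $\Gamma_1$. It is run quickly, so that the effective surface tension is small. As in~\cite{GH10,GH16}, it is realized approximately by means of a Runge theorem. The remaining error is removed as follows.

We describe the interface by one holomorphic function, a part of its Schwarz function. This is a variant of Richardson's harmonic moments~\cite{Ric72}, whose use as local coordinates is known, see~\cite{RW15}. Complex variables are classical for plane Stokes flows~\cite{Mus53,TV95}. We show that, away from the real curve, the two-fluid system becomes a Hamilton--Jacobi equation whose nonlocal terms are smoothing. In this equation the control can add any function whose singularities lie in a small disc behind $\Sigma$. Seen from the revolving interface, that disc travels along a closed ring, which recalls the moving controls of~\cite{CRZ14}. Cauchy's formula writes the error as a sum of functions that are singular on short arcs of the ring, and each arc is treated as it passes behind $\Sigma$.

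The nonlinear terms lose a derivative and displace the singularities. To handle this, we create the odd arcs during the first half of the motion and remove the even arcs during the second half. The singular sets are then disjoint at every time. Each of them gets its own initial time and its own direction of integration, and a contraction follows in weighted norms of the type used by Nagumo and Walter~\cite{Wal85}.

Section~\ref{sec2} gives the complex form of the model and proves analyticity of solutions. Section~\ref{sec3} introduces the reference motion and the new unknown. In section~\ref{sec4} the nonlocal linear terms are cancelled approximately. The remaining linear system is controlled exactly in section~\ref{sec5}, and the theorems are proved in section~\ref{sec6}. Section~\ref{sec7} comments on dimension~3. Two auxiliary results are proved in the Appendix.

\section{Functional setting and preliminaries}\label{sec2}

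\subsection{Notation}

We identify $\R^2$ with $\C$ and write $\p=\p/\p z$, $\bar\p=\p/\p\bar z$, $\D_r=\{|w|<r\}$ and $\D=\D_1$. We set
\[
h^*(w)=\overline{h(1/\bar w)},
\]
so that $h^*=\bar h$ on $\T$. Bubbles are oriented counterclockwise, with arc length $s$ and unit tangent $\tau$. Then $n=-i\tau$ and $\kappa n=\p_s\tau$. A real stream function $\psi$ defines the velocity
\begin{equation}\label{stream}
u=\nabla^\perp\psi=2i\bar\p\psi,\qquad\text{with}\quad u\cdot n=-\p_s\psi\ \text{ on }\Gamma.
\end{equation}

A \emph{flow} in an open set $O$ is a real function $v$ such that $\nabla^\perp v$ solves the homogeneous one-fluid Stokes system in $O$. If $O$ is simply connected, the flows are the biharmonic functions. They have the Goursat form $v=2\Re(\bar z\phi_1+\phi_2)$, with $\phi_1,\phi_2$ holomorphic. Replacing $\bar z$ by an independent variable $\zeta$ gives a function $v(z,\zeta)$, holomorphic for $z,\bar\zeta\in O$. It depends continuously on $v$ for locally uniform convergence.

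The \emph{Schwarz function} $S$ of an analytic curve is holomorphic near the curve and equal to $\bar z$ on it. There it satisfies $S'=\bar\tau^2$. For a moving curve, differentiating $\bar z=S(t,z)$ along a normal trajectory gives
\begin{equation}\label{schwarz}
\p_tS\,dz=2iV\,ds\qquad\text{on }\Gamma(t).
\end{equation}

Banach spaces are regarded as real, and linear means real-linear.

\subsection{Incident and scattered flows}\label{sec-inc}

By pushing a compact subarc of $\Sigma$ slightly outwards, we obtain a smooth bounded connected open set $\tO\supset\Omega$ such that $\p\Omega\cap\tO\Subset\Sigma$ and $\omega:=\tO\setminus\overline\Omega\neq\emptyset$. Let $\mathcal{V}$ be the space of $\varphi\in H^2(\tO)$ such that $\nabla\varphi=0$ on $\p\tO$ and $\varphi=0$ on the outer component of $\p\tO$. These are the stream functions of the divergence-free fields of $H^1_0(\tO)$.

Let $\Gamma$ be a bubble, and let $v$ be a flow near $\overline{\Omega^-}$, called the \emph{incident flow}. Put $\hat\nu=\nu^--\nu^+$. By Korn's inequality there is a unique \emph{scattered flow} $\psc\in\mathcal{V}$ such that, for all $\varphi\in\mathcal{V}$,
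\begin{equation}\label{scat}
\int_{\tO}2\nu\,\varepsilon(\nabla^\perp\psc):\varepsilon(\nabla^\perp\varphi)
=-2\hat\nu\int_{\Omega^-}\varepsilon(\nabla^\perp v):\varepsilon(\nabla^\perp\varphi)+\mu\int_\Gamma\kappa n\cdot\nabla^\perp\varphi\,ds,
\end{equation}
where $\nu=\nu^+$ outside the bubble. The total stream function is $\psi=v+\psc$, and $u=\nabla^\perp\psi$.

We call $v$ \emph{admissible} if it is a flow in $\Omega$, smooth on $\overline\Omega$, with $\nabla v=0$ on $\p\Omega\cap\p\tO$. In that case $u$ solves \eqref{main-a}--\eqref{main-c} with $g=u|_{\p\Omega}\in C_c^\infty(\Sigma)$. It is therefore enough to construct admissible incident flows.

\begin{lemma}\label{lem-smooth}
Let $X_0$ be a smooth parameterization of a bubble, and let $O\Subset\tO$ be a neighborhood of its closed interior. Consider $\Gamma=X(\T)$ with $X$ close to $X_0$ in $C^2(\T)$, and $v$ in the Banach space of bounded flows in $O$. Then $\psi\circ X$ and $u\circ X$, in $L^2(\T)$, and $\psc$, in $H^1(\tO\setminus\overline O)$, are $C^\infty$ functions of $(X,v,\mu)$.
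\end{lemma}

\begin{proof}
Extend $X\circ X_0^{-1}$ to a $C^2$ diffeomorphism $\Phi$ of $\tO$ that is affine in $X$ and equal to the identity outside a compact subset of $O$. Write~\eqref{scat} in velocity--pressure form and pull it back by $\Phi$. The resulting operator on $H_0^1(\tO)\times L^2(\tO)/\R$ is invertible, by Korn's inequality and the inf-sup condition. This operator and the right-hand side are smooth functions of $(X,v,\mu)$. Hence so are $(\nabla^\perp\psc)\circ\Phi$ and, by the chain rule, $\psc\circ\Phi$, with values in $H^1(\tO)$. It remains to take traces and restrictions.
\end{proof}

\subsection{A complex form of the surface tension model}

Let $\psi$ be the stream function of a solution of~\eqref{main-a} and~\eqref{main-c} in a simply connected neighborhood $U$ of $\overline{\Omega^-}$. On $\Gamma$ set $a=\hat\nu\,\bar\p\psi+\frac\mu4\tau$. For $z\notin\Gamma$ define
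\begin{equation}\label{Lambda}
\Lambda(z,\zeta)=\frac1{2\pi i}\int_\Gamma\frac{(\zeta-\bar y)a(y)+\hat\nu\psi(y)}{y-z}\,dy,
\qquad b(z)=\nu\psi(z)-\Re\Lambda(z,\bar z).
\end{equation}

\begin{lemma}\label{lem-Psi}
The function $b$ extends to a flow in $U$. The function
\begin{equation}\label{Psi}
\Psi(z,\zeta)=\frac{2b(z,\zeta)+\Lambda(z,\zeta)+\overline{\Lambda(\bar\zeta,\bar z)}}{\nu^++\nu^-},
\qquad z\in U\setminus\overline{\Omega^-},\quad\bar\zeta\in\Omega^-,
\end{equation}
is holomorphic, and smooth up to $z\in\Gamma$ and $\bar\zeta\in\Gamma$. At the points $(z,\bar z)$ with $z\in\Gamma$ we have
\begin{equation}\label{jet}
\Psi=\psi,\qquad 2i\p_\zeta\Psi=u+cn,\qquad-2i\p_z\Psi=\overline{u-cn},\qquad c:=\frac{\mu}{2(\nu^++\nu^-)}.
\end{equation}
In the setting of section~\ref{sec-inc},
\begin{equation}\label{b0}
b=\nu^+v+b_0,\quad\text{where }\ b_0=\nu^+\psc+\hat\nu1_{\Omega^-}\psi-\Re\Lambda(z,\bar z)\ \text{ is biharmonic in }\tO.
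\end{equation}
\end{lemma}

\begin{proof}
Let $ds_\Gamma$ be the arc length measure. Equations~\eqref{main-a} and~\eqref{main-c} say that $\sigma+\mu\,\tau\otimes\tau\,ds_\Gamma$ is divergence-free. For a symmetric tensor $\Theta$, put $\Theta^c=\frac12(\Theta_{11}-\Theta_{22})+i\Theta_{12}$. Then $\operatorname{curl}\divg\Theta=4\Im\p^2\Theta^c$. Since $\varepsilon(u)^c=2i\bar\p^2\psi$ and $(\tau\otimes\tau)^c=\tau^2/2$, we get
\begin{equation}\label{curl}
\Re\p^2\Big(\nu\bar\p^2\psi-\frac{i\mu}8\tau^2ds_\Gamma\Big)=0 .
\end{equation}
The $\bar\p$ derivative of a Cauchy integral with density $h$ is $h\,\bar\p1_{\Omega^-}=\frac i2h\tau\,ds_\Gamma$. Using this twice gives
\begin{equation}\label{dbar}
\bar\p^2\big(\Lambda(z,\bar z)-\hat\nu1_{\Omega^-}\psi\big)=\frac{i\mu}8\tau^2ds_\Gamma-\hat\nu1_{\Omega^-}\bar\p^2\psi .
\end{equation}
From~\eqref{curl} and~\eqref{dbar} we deduce $\p^2\bar\p^2b=0$. This also proves~\eqref{b0}, since $b_0$ is clearly biharmonic outside $\overline{\Omega^-}$. The regularity of $\Psi$ is that of Cauchy integrals with smooth densities.

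By the Plemelj formula, the interior limit of $\Lambda$ minus its exterior limit is
\[
J(z,\zeta)=(\zeta-\bar z)a(z)+\hat\nu\psi(z),\qquad z\in\Gamma.
\]
At $\zeta=\bar z$, the jumps of $\Lambda$, $\p_\zeta\Lambda$ and $\p_z\Lambda$ are therefore
\[
\hat\nu\psi,\qquad a=\hat\nu\bar\p\psi+\tfrac\mu4\tau,\qquad \bar\tau\p_sJ=\hat\nu\p\psi-\tfrac\mu4\bar\tau .
\]
If the last term in the numerator of~\eqref{Psi} were taken from the exterior, this numerator and its derivatives in $z$ and $\zeta$ would be $2\nu^+(\psi,\p\psi,\bar\p\psi)$. Adding the conjugate jumps, we find
\[
(\nu^++\nu^-)(\Psi,\p_z\Psi,\p_\zeta\Psi)=(\nu^++\nu^-)(\psi,\p\psi,\bar\p\psi)+\tfrac\mu4(0,\bar\tau,-\tau),
\]
which is~\eqref{jet}.
\end{proof}

\subsection{Analyticity of the reachable shapes}

\begin{proposition}\label{prop-an}
If $\mu>0$, then for every solution of~\eqref{main} and every $t_1\in(0,T]$, the bubble $\Gamma(t_1)$ is analytic.
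\end{proposition}

\begin{proof}
We work on a short interval $[t_0,t_1]$, on which the control is continuous, with a Lagrangian parameterization $X(t,\theta)$ of $\Gamma(t)$. Consider the system
\begin{equation}\label{ham}
\dot z=2i\p_\zeta\Psi(t,z,\zeta),\qquad\dot\zeta=-2i\p_z\Psi(t,z,\zeta).
\end{equation}
Extend its right-hand side smoothly across $z\in\Gamma(t)$ and $\bar\zeta\in\Gamma(t)$, with space derivatives continuous in $t$. Let $(z,\zeta)(t;t',\theta)$ be the solution equal to $(X,\bar X)(t',\theta)$ at time $t'$. It is $C^1$ in $(t,t',\theta)$. By~\eqref{jet}, uniformly as $t_0\to t_1$,
\[
z-X(t,\theta)=(t-t')(cn+o(1)),\qquad\bar\zeta-X(t,\theta)=-(t-t')(cn+o(1)).
\]
As $c>0$, for $t>t'$ the point $z$ is outside the bubble and $\bar\zeta$ is inside. There the field~\eqref{ham} is holomorphic and divergence-free. Consequently the determinant $\p_{t'}z\,\p_\theta\zeta-\p_\theta z\,\p_{t'}\zeta$ does not depend on $t\ge t'$. At $t=t'$ we have $\p_{t'}z=-cn$ and $\p_{t'}\zeta=c\bar n$, so it equals $-c|\p_\theta X|(n\bar\tau+\tau\bar n)=0$.

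Now fix $t=t_1$. For $t'$ close to $t_1$, the map $(t',\theta)\mapsto z$ is a $C^1$ diffeomorphism onto an exterior collar of $\Gamma(t_1)$. Write $\zeta=S(z)$ on this collar. The vanishing of the determinant means that $\bar\p S=0$, and $S=\bar z$ on $\Gamma(t_1)$. Let $\phi$ map $\{|w|>1\}$ conformally onto the exterior of $\Gamma(t_1)$. It is smooth up to $\T$, with $\phi'\ne0$ there~\cite[Chapter~3]{Pom92}. The function $(S\circ\phi)^*$ continues $\phi$ holomorphically across $\T$, so $\Gamma(t_1)$ is analytic.
\end{proof}

\section{Reference motion and change of variables}\label{sec3}

From now on $\Gamma_0,\Gamma_1\in\mathcal{C}_A$ are fixed. We work on the time interval $[-1,1]$ with $\mu$ small. A rescaling in section~\ref{sec6} will remove this restriction.

\subsection{The reference motion}

\begin{proposition}\label{prop-ref}
There exist $\rho>1$ and a smooth family $(f_t)_{t\in[-1,1]}$ of maps, holomorphic and univalent in a fixed neighborhood of $\overline{\D_\rho}$, such that:
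\begin{itemize}
\item[(i)] the sets $U_t=f_t(\D_\rho)$ satisfy $\overline{U_t}\subset\tO$;
\item[(ii)] $\Gamma_\rf(t):=f_t(\T)\in\mathcal{C}_A$, with $\Gamma_\rf(-1)=\Gamma_0$ and $\Gamma_\rf(1)=\Gamma_1$;
\item[(iii)] for $|t|\le1/2$ we have $f_t(w)=F(e^{8\pi it}w)$, where $F(w_\star)\in\omega$ for some $w_\star$ with $1<|w_\star|<\rho$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app1}. The bubble itself stays in $\Omega$, and only its neighborhood $U_t$ crosses $\Sigma$. We often write $f=f_t$, $f'=\p_wf_t$ and $\dot f=\p_tf_t$.

\begin{lemma}\label{lem-lift}
Let $\mu=0$ and $\Gamma=\Gamma_\rf(t)$. Let $k$ be holomorphic in $\{1/\rho<|w|<\rho\}$, and assume that $k\circ f^{-1}$ has zero flux through $\Gamma$. Then there is an incident flow $v$ in $U_t$ for which $u\circ f=k$ on $\T$. It is linear in $k$, and $v\circ f_t$ is continuous in $(t,k)$ for locally uniform convergence.
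\end{lemma}

\begin{proof}
Let $\psi^-=2\Re(\bar z\phi_1+\phi_2)$ solve the Stokes problem in $\Omega^-$ with boundary velocity $k\circ f^{-1}$, normalized by $\psi^-(f(0))=0$. It is smooth up to $\Gamma$. With $h_1=\phi_1\circ f$ and $h_2=\phi_2'\circ f$, the boundary condition and its conjugate read
\[
h_1+f\,(h_1'/f')^*+h_2^*=\frac k{2i},\qquad h_1^*+f^*h_1'/f'+h_2=-\frac{k^*}{2i}\qquad\text{on }\T.
\]
The first identity continues $h_1$ to $\D_\rho$, and the second then continues $h_2$. Thus $\psi^-$ extends to a flow in $U_t$.

Define $\psc\in\mathcal{V}$ by~\eqref{scat}, with $\nu^+$ in place of $\nu$ on the left and $\psi^-$ in place of $v$ on the right. Build $\Lambda$ from the traces of $\psi^-$. By~\eqref{dbar}, the function $\nu^+\psc+\hat\nu1_{\Omega^-}\psi^--\Re\Lambda$ is biharmonic in $\tO$. On putting $y=f(w)$ and $\bar y=f^*(w)$, the densities in~\eqref{Lambda} become holomorphic for $1/\rho<|w|<\rho$. Moving the contour outwards continues $\Lambda$ from $z\in\Omega^-$ to $z\in U_t$. Hence $\psc|_{\Omega^-}$ extends to a flow in $U_t$, and so does $v:=(\psi^--\psc)|_{\Omega^-}$.

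With this $v$, the function $\psc$ satisfies~\eqref{scat}, and the total stream function in $\Omega^-$ is $\psi^-$. Continuity follows from elliptic estimates for the two Stokes problems, pulled back to fixed domains, and from the continuation formulas.
\end{proof}

Since the area is constant, the lemma applies to $k=\dot f_t$. We call $v_\rf(t)$ the resulting incident flow, and $\Psi_\rf$ the function~\eqref{Psi} associated with $\Gamma_\rf(t)$, $v_\rf(t)$ and $\mu=0$. The Schwarz function $S_\rf$ of $\Gamma_\rf(t)$ is given by $S_\rf\circ f=f^*$. By~\eqref{jet} and analytic continuation from $\T$,
\begin{equation}\label{refvel}
2i\,\p_\zeta\Psi_\rf(f,f^*)=\dot f\qquad\text{for }1<|w|<\rho .
\end{equation}

We now fix radii
\[
1<r_0<r_1<r_2=|w_\star|<R_0<R_1<\rho_1<\rho_2<\rho .
\]
We also fix an integer $m$ so large that $\ell=\pi r_2/m$ satisfies
\begin{equation}\label{ell}
r_1<r_2-\ell,\qquad r_2+\ell<R_0,\qquad 2r_2\sin\frac\pi m>\frac95\ell,\qquad F(\{|w-w_\star|\le\ell\})\subset\omega .
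\end{equation}
We set
\[
\mathcal{A}=\{r_0\le|w|\le R_1\},\qquad E=\{|w-w_\star|\le\tfrac45\ell\},\qquad\|v\|_t=\sup_{f_t(\D_{\rho_1})}|v| .
\]
If $h$ is holomorphic near $\{|w|=r_0\}$, then $Ph$ denotes the part of its Laurent series made of the powers $w^k$ with $k\ge1$. Constants $C$ depend only on the objects fixed so far.

\subsection{Coordinates for the nearby bubbles}

Let $\mathcal{Q}$ be the space of bounded holomorphic functions on $\D_{r_1}$, with the supremum norm.

\begin{lemma}\label{lem-mom}
For $t\in[-1,1]$ and $Q$ in a fixed small ball of $\mathcal{Q}$, there is a bubble $\Gamma(t,Q)\in\mathcal{C}_A$ whose Schwarz function is given by
\begin{equation}\label{S}
S\circ f=f^*+\frac{Q+q}{f'} .
\end{equation}
Here $q$ is holomorphic in a fixed neighborhood of $\{|w|\ge1\}$, and $q=O(w^{-2})$ at infinity. The function $q$ and an analytic parameterization of $\Gamma(t,Q)$ depend smoothly on $(t,Q)$. For $Q=0$ we have $q=0$ and $\Gamma(t,0)=\Gamma_\rf(t)$. Finally, $\overline{S(z)}$ lies inside $\Gamma(t,Q)$ when $z$ lies between $\Gamma(t,Q)$ and $f(\{|w|=r_0\})$.
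\end{lemma}

\begin{proof}
Fix $r\in(1,r_0)$. Let $\mathcal{W}$ be the Banach algebra of Laurent series $\sum a_k\xi^k$ with $\sum|a_k|r^{|k|}<\infty$. We look for the curve in the form $f(\phi(\T))$, with $\phi(\xi)=\xi(1+\gamma(\xi))$. Here $\gamma\in\mathcal{W}$ is small, contains only powers $k\le0$, and has a real constant term $\gamma_0$. By holomorphic functional calculus,
\[
h=\big((f\circ\phi)^*-f^*\circ\phi\big)\,f'\circ\phi-Q\circ\phi\in\mathcal{W}
\]
is a smooth function of $(t,\gamma,Q)$, and it vanishes when $\gamma=Q=0$. We impose on its coefficients the equations
\begin{equation}\label{ift}
h_k=0\quad(k\ge0),\qquad\Re h_{-1}=0 .
\end{equation}
Since $(f^*)'=-\xi^{-2}(f')^*$, the derivative of $\xi h$ with respect to $\gamma$ at the origin is $\gamma\mapsto f'(f')^*(\gamma+\gamma^*)$. This is an isomorphism onto the space of elements of $\mathcal{W}$ that are real on $\T$. Such elements are parameterized by their real constant term and their coefficients of positive index. The implicit function theorem therefore solves~\eqref{ift}, uniformly in $t$.

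For small $\gamma$, the map $\phi$ is univalent on $\{|\xi|>r^{-1/2}\}$, and its image contains $\{|w|\ge r^{-1/4}\}$. Put $q=h\circ\phi^{-1}$. It is holomorphic there and vanishes at infinity, and the definition of $h$ gives~\eqref{S}. The coefficient of $w^{-1}$ in $q$ is $(1+\gamma_0)h_{-1}$, which is purely imaginary. It also equals
\[
\frac1{2\pi i}\int_{\Gamma(t,Q)}(S-S_\rf)\,dz=\frac1\pi\big(\operatorname{area}\Gamma(t,Q)-A\big),
\]
which is real. Hence both quantities vanish.

Finally, $S\circ f$ is a small holomorphic perturbation of the univalent map $f^*$, so $S$ is injective on the closed collar in the statement. The map $z\mapsto\overline{S(z)}$ fixes $\Gamma(t,Q)$ pointwise and sends the outer boundary of the collar into the bubble. The last assertion follows by connectedness.
\end{proof}

\subsection{Singular controls and system transformation}

Let $\mathcal{Y}$ be the space of bounded holomorphic functions on $\C\setminus E$ that vanish at infinity, with the supremum norm. For $\chi\in\mathcal{Y}$, Cauchy's formula on $F(\{|w-w_\star|=\ell\})$ gives a function $\hat\chi$, holomorphic in $\C\setminus F(E)$, such that $\hat\chi-\chi\circ F^{-1}$ extends holomorphically to $F(\D_\rho)$. Define
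\[
v_\chi=\frac{\nu^++\nu^-}{2\nu^+}\Re(i\hat\chi)+v_\chi^{0},
\]
where $v_\chi^0$ is the flow in $\tO$ for which $v_\chi$ satisfies the boundary conditions of $\mathcal{V}$. Since $F(E)\subset\omega$, the flow $v_\chi$ is admissible. We use it only for $|t|\le1/2$. At other times it is understood that $\chi=0$.

Let $v$ be a bounded flow in $f_t(\D_{\rho_1})$. Let $\Psi$ be the function~\eqref{Psi} for the bubble $\Gamma(t,Q)$, the coefficient $\mu$ and the incident flow
\begin{equation}\label{inc}
v_\rf(t)+v+v_\chi .
\end{equation}
By~\eqref{b0}, the function $2b/(\nu^++\nu^-)-\Re(i\chi\circ F^{-1})$ extends to a flow in $f(\D_{\rho_1})$. Therefore
\[
\Psi^\sharp(z,\zeta):=\Psi(z,\zeta)-\tfrac i2\chi(F^{-1}(z))
\]
extends holomorphically to all $z\in f(\D_{\rho_1})\setminus\overline{\Omega^-}$ and $\bar\zeta\in\Omega^-$. For a small complex number $\eta$ we set
\begin{equation}\label{H}
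H(t,w;\eta,Q,\chi,v,\mu)=-2i\big(\Psi^\sharp(f,\zeta)-\Psi_\rf(f,f^*)\big)+(\zeta-f^*)\dot f,
\qquad\zeta=f^*+\frac{\eta+q}{f'},
\end{equation}
where $f,f^*,f',\dot f$ and $q$ are evaluated at $w$. The variable $\eta$ will receive the value $Q(w)$. The argument $Q\in\mathcal{Q}$ carries only the nonlocal dependence, through $q$ and $\Psi^\sharp$. Thus $H$ makes sense on all of $\mathcal{A}$, although $Q$ is only given on $\D_{r_1}$.

\begin{lemma}\label{lem-H}
There is $\delta_0>0$ such that $H$ is defined and continuous for $t\in[-1,1]$, $w$ in a fixed neighborhood of $\mathcal{A}$, and $|\eta|+\|Q\|+\|\chi\|+\|v\|_t+\mu\le\delta_0$. It is holomorphic in $(w,\eta)$. Its derivatives of order at most two in $(\eta,Q,\chi,v,\mu)$ are continuous and uniformly bounded. Moreover,
\begin{equation}\label{H0}
H(t,w;0)=0,\qquad\p_\eta H(t,w;0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
For $w$ near $\mathcal{A}$ and small parameters, $f(w)$ lies outside the bubble and $\bar\zeta$ lies inside, both at a distance from it that is bounded below. At such points the kernels in~\eqref{Lambda} are regular. By Lemmas~\ref{lem-smooth} and~\ref{lem-mom}, $\Lambda$ depends smoothly on $t$, $Q$, $\mu$ and the incident flow. The same holds for the biharmonic function $b_0$, which is determined continuously by its values outside a neighborhood of the bubble.

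For $t$ near a given $t_0$, only the restriction of $v_\rf(t)+v$ to a fixed set $f_{t_0}(\D_{\rho'})$, with $R_1<\rho'<\rho_1$, is involved. We may thus work locally in time in fixed Banach spaces. The uniform bounds follow from the continuity of $v_\rf$ and the compactness of $[-1,1]$. The first identity in~\eqref{H0} is immediate, and the second one is~\eqref{refvel}.
\end{proof}

\begin{proposition}\label{prop-trans}
Let $Q\in C^1([-1,1];\mathcal{Q})$, and let $\chi(t)$ and $v(t)$ be continuous in time. Assume that they and $\mu$ are small enough for Lemma~\ref{lem-H} to apply, and that $v_\rf(t)+v(t)$ is admissible and continuous in $C^\infty(\overline\Omega)$. If
\begin{equation}\label{eqQ}
\p_tQ=\p_w\Big(P\big[H(t,w;Q(t,w),Q(t),\chi(t),v(t),\mu)\big]+\chi(t,e^{8\pi it}w)\Big),
\end{equation}
then $\Gamma(t)=\Gamma(t,Q(t))$ solves~\eqref{main}, with the control produced by the incident flow~\eqref{inc}.
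\end{proposition}

\begin{proof}
The control is continuous in time by Lemma~\ref{lem-smooth} and elliptic regularity. Only~\eqref{main-d} needs a proof. By Lemma~\ref{lem-mom}, the function
\[
\mathcal{E}(z)=\p_tS(z)+2i\frac{d}{dz}\Psi(z,S(z))
\]
is holomorphic between $\Gamma(t)$ and $f(\{|w|=r_0\})$, and continuous up to $\Gamma(t)$. By~\eqref{stream}, \eqref{schwarz} and~\eqref{jet},
\begin{equation}\label{err}
\mathcal{E}\,dz=2i(V-u\cdot n)\,ds\qquad\text{on }\Gamma(t).
\end{equation}
In particular, the analogous function for the reference motion vanishes identically. Differentiating $Q+q=((S-S_\rf)\circ f)f'$ in time, we obtain near $|w|=r_0$
\begin{align*}
\p_t(Q+q)&=\big((\p_tS-\p_tS_\rf)\circ f\big)f'+\p_w\big(((S-S_\rf)\circ f)\dot f\big)\\
&=(\mathcal{E}\circ f)f'+\p_w\big(H+\chi(t,e^{8\pi it}w)\big),
\end{align*}
where $H$ has the same arguments as in~\eqref{eqQ}. That equation now gives
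\[
(\mathcal{E}\circ f)f'=\p_tq-\p_w(H-PH).
\]
The right-hand side is holomorphic for $|w|\ge r_0$ and is $O(w^{-2})$. Thus $(\mathcal{E}\circ f)f'$ has a primitive that is holomorphic in the whole exterior of $f^{-1}(\Gamma(t))$, infinity included. By~\eqref{err}, the real part of this primitive is constant on the boundary. The primitive is therefore constant, and $V=u\cdot n$.
\end{proof}

\section{On the linearized system}\label{sec4}

By~\eqref{H0}, for $\mu=0$ the linear part of $H$ at the origin has the form $L_t(Q,\chi)+M_tv$, with no term in $\eta$. The operator $L_t$ is not small. In this section we cancel $PL_t$, up to a small error, by a feedback on $v$.

When $v=0$, Lemma~\ref{lem-H} applies with any $R_1<\rho$, because $v_\rf(t)$ is a flow in all of $U_t$. Hence $PL_t(Q,\chi)$ is holomorphic in $\D_\rho$. On each compact subset it is continuous in $(t,Q,\chi)$ and bounded by $C(\|Q\|+\|\chi\|)$.

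By linearity, $M_tv=-2i\Psi(f,f^*)$, where $\Psi$ is associated with $\Gamma_\rf(t)$, the incident flow $v$ and $\mu=0$. For $h$ holomorphic in $\D_\rho$, let $I_th$ be the flow given by Lemma~\ref{lem-lift} for $k=(h'/f')^*$. This is the boundary velocity of the stream function $\Re(ih\circ f^{-1})$. By~\eqref{jet}, $M_tI_th$ equals $h-h^*$ plus a constant on $\T$, and thus for $1<|w|<\rho$. Consequently
\begin{equation}\label{rightinv}
PM_tI_th=h\qquad\text{if }h(0)=0 .
\end{equation}
We would like to take $v=-I_tPL_t(Q,\chi)$, but $v_\rf+v$ need not be admissible. We use the following Runge property, proved in Appendix~\ref{app2}.

\begin{lemma}\label{lem-runge}
For every $\delta>0$ there exist a finite-dimensional space $\mathcal{F}$ of admissible flows, defined in $\Omega\cup\bigcup_tU_t$, and linear maps $\mathcal{R}_t$ from the flows in $U_t$ to $\mathcal{F}$, such that $\mathcal{R}_tv$ is continuous in $(t,v)$ and
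\[
\|\mathcal{R}_tv-v\|_t\le\delta\sup_{f_t(\D_{\rho_2})}|v| .
\]
\end{lemma}

Applying it with accuracy $\delta/C$ to $v_\rf(t)-I_tPL_t(Q,\chi)$, we obtain an admissible flow $\mathcal{K}_\delta(t,Q,\chi)\in\mathcal{F}$. It is continuous in all variables, affine in $(Q,\chi)$, and satisfies
\begin{equation}\label{K}
\|\mathcal{K}_\delta(t,Q,\chi)-v_\rf(t)+I_tPL_t(Q,\chi)\|_t\le\delta(1+\|Q\|+\|\chi\|).
\end{equation}
Write $\lambda=(\eta,Q,\chi)$ and define
\begin{equation}\label{G}
G(t,w;\lambda)=H\big(t,w;\lambda,\mathcal{K}_\delta(t,Q,\chi)-v_\rf(t),\mu\big)-(L_t-M_tI_tPL_t)(Q,\chi)(w).
\end{equation}
By~\eqref{rightinv}, $P$ annihilates the subtracted term. So $H$ can be replaced by $G$ in~\eqref{eqQ} when $v=\mathcal{K}_\delta-v_\rf$.

\begin{proposition}\label{prop-G}
There exist $\delta_1>0$ and $C$, independent of $\delta$, such that for $0\le\mu\le\delta\le\delta_1$, $|\lambda|\le\delta_1$ and $w$ in a fixed neighborhood of $\mathcal{A}$,
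\begin{equation}\label{estG}
|G(t,w;0)|+|D_\lambda G(t,w;0)|\le C\delta,\qquad|D^2_\lambda G(t,w;\lambda)|\le C .
\end{equation}
The same estimates hold for $\p_wG$.
\end{proposition}

\begin{proof}
By~\eqref{K}, the affine map $\mathcal{K}_\delta-v_\rf$ has a constant term of norm at most $\delta$. Its linear part differs from $-I_tPL_t$ by at most $\delta$ in norm, and so is bounded independently of $\delta$. Lemma~\ref{lem-H} then bounds $D_\lambda^2G$. At $\lambda=0$, the function $H$ is evaluated at a distance $O(\delta)$ from the origin. Up to $O(\delta)$, its value there is zero, and the differential of the composite function is $L_t-M_tI_tPL_t$. This is the term subtracted in~\eqref{G}. The bounds on $\p_wG$ follow from Cauchy's estimates, on a slightly smaller neighborhood.
\end{proof}

The flow $\mathcal{K}_\delta$ may be very large near $\Sigma$. This does not affect~\eqref{estG}, since $H$ involves it only through its values on $f_t(\D_{\rho_1})$.

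\section{Exact control operator for the linear system}\label{sec5}

We look for $Q$ in the form $W'=\p_wW$. This leads to the linear problem
\begin{equation}\label{lin}
\p_tW=N+\chi(t,e^{8\pi it}w),\qquad W(-1)=W(1)=0,
\end{equation}
with a given source $N$. The aim is to solve it with a gain of one derivative, for a class of sources that is stable under the nonlinear terms.

\subsection{Time-dependent domains}

Divide the circle $\{|w|=r_2\}$ into consecutive arcs $\alpha_1,\dots,\alpha_{2m}$ of length $\ell$, with midpoints $w_j$. Let $J_-$ be the set of odd indices and $J_+$ the set of even indices. We treat $[-1,0]$ and $[0,1]$ as disjoint intervals. The lower sign refers to the first and the upper sign to the second. Define
\[
R(t)=R_0+(R_1-R_0)|t|,\qquad K_j(t)=\Big\{|w-w_j|\le\frac{6+|t|}{10}\ell\Big\},\qquad
D(t)=\D_{R(t)}\setminus\bigcup_{j\in J_\pm}K_j(t).
\]
The arc $\alpha_j$ lies in the interior of $K_j(0)$. By~\eqref{ell}, we have $\overline{\D_{r_1}}\subset D(t)$, and the boundary circles of $D(t)$ stay at a positive distance from one another.

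The factor $e^{8\pi it}$ makes two turns as $|t|$ goes from $0$ to $1/2$. For each $j\in J_\pm$ we can thus choose $0<t_j<t_j'<1/2$ such that
\begin{equation}\label{window}
e^{8\pi it}K_j(t)\subset\{|w-w_\star|\le\tfrac34\ell\}\Subset\mathring E\qquad\text{for }t_j\le\pm t\le t_j'.
\end{equation}
Let $\beta_j$ be a smooth function equal to $1$ for $|t|\le t_j$ and to $0$ for $|t|\ge t_j'$.

For $h$ holomorphic in $D(t)$ we set
\[
|h|_t=\sup_{D(t)}\big(|h|+d^{1/2}|h'|\big),\qquad d(t,w)=\operatorname{dist}(w,\p D(t)).
\]
Cauchy's formula gives a unique decomposition $h=h_0+\sum_{j\in J_\pm}h_j$. Here $h_0$ is holomorphic in $\D_{R(t)}$, while $h_j$ is holomorphic outside $K_j(t)$ and vanishes at infinity. Put $d_0=R(t)-|w|$ and $d_j=\operatorname{dist}(w,K_j(t))$. Each component satisfies, on its own domain,
\begin{equation}\label{comp}
|h_j|+d_j^{1/2}|h_j'|+d_j^{3/2}|h_j''|\le C|h|_t,\qquad j\in\{0\}\cup J_\pm .
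\end{equation}
Indeed, away from its own boundary circle, $h_j$ is a Cauchy integral of $h$ over a fixed circle. Near its boundary circle, it is $h$ minus the other components. The bound on $h_j''$ follows from the bound on $h_j'$, by Cauchy's estimate on a disc of radius $d_j/2$.

Let $\mathcal{N}$ be the Banach space of functions $N(t,w)$, $w\in D(t)$, that are holomorphic in $w$, continuous in $(t,w)$ on each of the two time intervals, and satisfy
\[
\|N\|:=\sup_t|N(t)|_t<\infty,\qquad N_j(t)=0\ \text{ for }j\in J_\pm\text{ and }\pm t\ge t_j' .
\]

\subsection{The control operator}

\begin{proposition}\label{prop-lin}
There is a linear map $N\mapsto(W,\chi)$, defined on $\mathcal{N}$, with the following properties.
\begin{itemize}
\item[(i)] $W(t)$ is holomorphic in $D(t)$, and~\eqref{lin} holds on both time intervals. On $\D_{r_2}$, the function $W$ is continuous across $t=0$.
\item[(ii)] $\chi\in C([-1,1];\mathcal{Y})$ has compact support in $\{0<|t|<1/2\}$.
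\item[(iii)] $W(t)$ extends holomorphically to $K_j(t)$ when $j\in J_\pm$ and $\pm t\ge t_j'$.
\item[(iv)] $|W'(t)|_t+\|\chi(t)\|\le C\|N\|$ for all $t$.
\end{itemize}
\end{proposition}

\begin{proof}
The outer component is integrated from the ends of the time interval:
\[
W_0(t)=\int_{\pm1}^tN_0(t')\,dt'\qquad(\pm t\ge0).
\]
Its mismatch at $t=0$ is $Z=W_0(0^-)-W_0(0^+)=\int_{-1}^1N_0\,dt'$. This function is holomorphic in $\D_{R_0}$ and bounded by $C\|N\|$. In $\D_{r_2}$ we have
\[
Z=\sum_{j=1}^{2m}Z_j,\qquad Z_j(w)=\frac1{2\pi i}\int_{\alpha_j}\frac{Z(y)}{y-w}\,dy .
\]
The other components are integrated from the middle of the time interval. For $j\in J_\pm$ and $\pm t\ge0$, set
\[
Y_j(t)=\pm Z_j+\int_0^tN_j(t')\,dt',\qquad W(t)=W_0(t)+\sum_{j\in J_\pm}\beta_j(t)Y_j(t).
\]
These integrals are well defined, because $R(t)$ and $K_j(t)$ increase with $|t|$. We have $W(\pm1)=0$, and in $\D_{r_2}$
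\[
W(0^+)-W(0^-)=-Z+\sum_{j\in J_+}Z_j+\sum_{j\in J_-}Z_j=0 .
\]
Equation~\eqref{lin} holds if we define $\chi$ by
\[
\chi(t,e^{8\pi it}w)=\sum_{j\in J_\pm}\Big(\dot\beta_j(t)Y_j(t,w)+(\beta_j(t)-1)N_j(t,w)\Big).
\]
By the definition of $\mathcal{N}$, the $j$-th term vanishes unless $t_j\le|t|\le t_j'$. Hence~\eqref{window} and~\eqref{comp} give (ii) and the bound on $\chi$. Property (iii) is clear.

It remains to estimate $W'$ and $W''$. In each of the integrals defining $W_0(t)$ and $Y_j(t)$, the direction of integration is such that
\[
d_j(t',w)\ge d_j(t,w)+c_1|t-t'|,\qquad c_1=\min(R_1-R_0,\ell/10).
\]
By~\eqref{comp}, the first and second derivatives of these integrals are bounded respectively by
\[
C\|N\|\int_0^1\frac{dx}{(d_j+c_1x)^{1/2}}\le C\|N\|,\qquad
C\|N\|\int_0^1\frac{dx}{(d_j+c_1x)^{3/2}}\le C\|N\|\,d_j^{-1/2},
\]
where $d_j=d_j(t,w)\ge d(t,w)$. The derivatives of $Z_j$ are bounded by $C\|N\|$ outside $K_j(0)$. This proves~(iv).
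\end{proof}

\section{Exact controllability of the nonlinear system}\label{sec6}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Step 1: the fixed-point map.} Let $\delta>0$ be small, and assume first that $0\le\mu\le\delta$. Let $\mathcal{B}$ be the closed ball of radius $\sqrt\delta$ in $\mathcal{N}$. For $N\in\mathcal{B}$, take $(W,\chi)$ from Proposition~\ref{prop-lin} and set
\[
Q(t)=W'(t)|_{\D_{r_1}},\qquad\lambda(t,w)=\big(W'(t,w),Q(t),\chi(t)\big),\qquad h(t,w)=G(t,w;\lambda(t,w)).
\]
Since $|\lambda|\le C\sqrt\delta\le\delta_1$, the function $h(t)$ is holomorphic on the part of $D(t)$ that lies in a fixed neighborhood of $\mathcal{A}$. We define
\[
\mathcal{T}N(t)=Ph(t).
\]
The difference $h-Ph$ is holomorphic on a neighborhood of $\{|w|\ge r_0\}$, where it is given by a Cauchy integral over a fixed circle. Thus $Ph(t)$ extends to all of $D(t)$, and
\begin{equation}\label{estP}
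|Ph(t)|_t\le C\sup\big(|h|+d^{1/2}|h'|\big).
\end{equation}
Let $j\in J_\pm$ and $\pm t\ge t_j'$. Then $W'(t)$ extends holomorphically to $K_j(t)$, with the same bound by the maximum principle. As $G$ is holomorphic on all of $\mathcal{A}$, the functions $h(t)$ and $Ph(t)$ also extend to $K_j(t)$. Hence $(\mathcal{T}N)_j(t)=0$, as the definition of $\mathcal{N}$ requires. Continuity in $(t,w)$ follows from that of $G$ and $\lambda$.

\emph{Step 2: contraction.} For $|\lambda|\le C\sqrt\delta$, Proposition~\ref{prop-G} and Taylor's formula give
\[
|G|+|\p_wG|\le C\delta,\qquad|D_\lambda G|+|D_\lambda\p_wG|\le C\sqrt\delta .
\]
We have $h'=\p_wG+\p_\eta G\,W''$ and $d^{1/2}|W''|\le C\sqrt\delta$. So~\eqref{estP} yields $\|\mathcal{T}N\|\le C\delta$.

Let $\tilde N$ be a second element of $\mathcal{B}$, and mark the corresponding quantities with a tilde. By Proposition~\ref{prop-lin},
\[
|\lambda-\tilde\lambda|+d^{1/2}|W''-\tilde W''|\le C\|N-\tilde N\| .
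\]
It follows that $|h-\tilde h|\le C\sqrt\delta\,\|N-\tilde N\|$, and
\begin{align*}
d^{1/2}|h'-\tilde h'|\le{}&C|\p_wG(\lambda)-\p_wG(\tilde\lambda)|+|\p_\eta G(\lambda)|\,d^{1/2}|W''-\tilde W''|\\
&+|\p_\eta G(\lambda)-\p_\eta G(\tilde\lambda)|\,d^{1/2}|\tilde W''|\ \le\ C\sqrt\delta\,\|N-\tilde N\| .
\end{align*}
No constant depends on $\delta$. We fix $\delta$ so small that $\mathcal{T}$ is a contraction of $\mathcal{B}$, and we call $N$ its fixed point.

\emph{Step 3: return to the bubble.} Differentiating~\eqref{lin} in $w$ and using~\eqref{G}, we see that $Q$ satisfies~\eqref{eqQ} on both time intervals, with
\[
v(t)=\mathcal{K}_\delta(t,Q(t),\chi(t))-v_\rf(t).
\]
The function $Q$ is continuous at $t=0$, and $\chi$ vanishes near that time. By~\eqref{eqQ}, the two one-sided derivatives of $Q$ agree there, so $Q\in C^1([-1,1];\mathcal{Q})$. Proposition~\ref{prop-trans} shows that $\Gamma(t,Q(t))$ solves~\eqref{main}. Since $Q(\pm1)=0$, this solution goes from $\Gamma_0$ to $\Gamma_1$.

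\emph{Step 4: rescaling.} Now let $\mu\ge0$ be arbitrary, and suppose that $\mu T/2\le\delta$. Take the solution above for the coefficient $\mu T/2$. Evaluate it at time $2t/T-1$, and multiply $u$, $p$ and $g$ by $2/T$. This gives a solution on $[0,T]$ with coefficient $\mu$. The theorem therefore holds for all small $T$, with a threshold that depends on the pair $(\Gamma_0,\Gamma_1)$.

For general $T$, choose an integer $k$ such that $T/k$ is below the thresholds of both pairs $(\Gamma_0,\Gamma_1)$ and $(\Gamma_1,\Gamma_1)$. Go from $\Gamma_0$ to $\Gamma_1$ in time $T/k$, and then $k-1$ times from $\Gamma_1$ to itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Incompressibility preserves the area. By Proposition~\ref{prop-an}, every solution starting from $\Gamma_0$ thus lies in $\mathcal{C}_A$ at positive times. Conversely, let $\Gamma_1\in\mathcal{C}_A$. Follow some solution from $\Gamma_0$ up to a small time $t_1\in(0,T)$. Then $\Gamma(t_1)\in\mathcal{C}_A$, and Theorem~\ref{th1} steers it to $\Gamma_1$ in time $T-t_1$.
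\end{proof}

\section{Comments on a possible extension to dimension 3}\label{sec7}

We do not know whether the theorems hold for a drop in $\R^3$. Volume-preserving isotopies and the Runge property remain available~\cite{GH16}. Two steps of our proof are specific to the plane.
\begin{itemize}
\item Away from the real curve, the derivative loss in~\eqref{eqQ} comes only from the local variable $\eta$. For a surface, the principal part is a multiple of $(-\Delta_\Gamma)^{1/2}$, which does not become local after complexification.
\item The singular sets $K_j(t)$ are compact and disjoint, which allows a separate direction of time for each component. By Hartogs' phenomenon, holomorphic functions of two variables have no such compact singular sets.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop-ref}}\label{app1}

We use the following result of Glass and Horsin~\cite{GH10}, see also~\cite[Theorem~5.1]{GH16}. Two smooth Jordan curves that are homotopic in $\Omega$ and enclose the same area are joined by a smooth isotopy in $\Omega$ along which the enclosed area is constant. This gives bubbles $\Gamma^\theta$, $\theta\in[0,1]$, going from $\Gamma_0$ to $\Gamma_1$.

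Next, choose a divergence-free field, compactly supported in $\tO$, whose flow carries an interior point of $\Gamma_0$ along an arc into $\omega$. It extends the isotopy to $\theta\in[-1,0]$, inside $\tO$. Choose a continuous path of points $z_\theta$ interior to $\Gamma^\theta$, with $z_{-1}\in\omega$.

Let $\phi_\theta$ be the Riemann map from $\D$ onto the interior of $\Gamma^\theta$, with $\phi_\theta(0)=z_\theta$ and $\phi_\theta'(0)>0$. By Carath\'eodory's kernel theorem~\cite[Chapter~1]{Pom92}, it is continuous in $\theta$ for locally uniform convergence. By Dini's theorem, the area of $\phi_\theta(\D_r)$ tends to $A$ uniformly in $\theta$ as $r\uparrow1$. Since $\Gamma_0$ and $\Gamma_1$ are analytic, $\phi_0$ and $\phi_1$ are univalent in a neighborhood of $\overline\D$.

Fix $r$ close to $1$, and consider the path $\theta\mapsto\phi_\theta(r\,\cdot)$. At $\theta=0$, insert a portion along which $r$ increases to $1$ and comes back. At $\theta=1$, append a portion along which $r$ increases to $1$. We get a continuous path of maps, univalent in a common disc of radius larger than $1$, which passes through $\phi_0$ and ends at $\phi_1$. Reparameterize it so that it is constant near these two maps, and mollify it in the parameter. Univalence persists on a slightly smaller disc. Finally, multiply each map by the positive factor, close to $1$, that restores the area $A$.

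For some $\rho>1$, the result is a smooth path $(F_\theta)_{\theta\in[-1,1]}$ of maps, univalent near $\overline{\D_\rho}$, such that
\[
F_0=\phi_0,\quad F_1=\phi_1,\quad F_{-1}(0)\in\omega,\quad F_\theta(\overline{\D_\rho})\subset\tO,\quad\text{and}\quad F_\theta(\overline\D)\subset\Omega\ \text{ for }\theta\ge0 .
\]
Let $\theta_0<0$ be the largest parameter for which $F_{\theta_0}(\overline\D)\not\subset\Omega$. Then $F_{\theta_0}(\overline\D)$ is contained in $\overline\Omega$ and meets $\p\Omega$. So the open set $F_{\theta_0}(\D_\rho)$ contains a point $F_{\theta_0}(w_\star)\in\omega$, and necessarily $|w_\star|>1$. For $\theta_1\in(\theta_0,0)$ close to $\theta_0$, the map $F=F_{\theta_1}$ still satisfies $F(w_\star)\in\omega$.

Choose a smooth function $\theta:[-1,1]\to[\theta_1,1]$ with $\theta(-1)=0$, $\theta(1)=1$ and $\theta=\theta_1$ on $[-1/2,1/2]$. The maps $f_t(w)=F_{\theta(t)}(e^{8\pi it}w)$ have the required properties.\qed

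\subsection{Proof of Lemma~\ref{lem-runge}}\label{app2}

We follow the duality argument of Lax and Malgrange, see~\cite{Lax56} and~\cite[Theorem~4.1]{GH16}. The set $\bigcup_t\overline{U_t}$ is compact in $\tO$, and $\omega$ contains points arbitrarily close to $\p\tO$. So there is a disc $\omega_0\Subset\omega\setminus\bigcup_t\overline{U_t}$. For $k\in L^2(\tO)$, let $\mathcal{G}k\in\mathcal{V}$ solve
\[
\int_{\tO}\Delta\mathcal{G}k\,\Delta\varphi=\int_{\tO}k\varphi\qquad\text{for all }\varphi\in\mathcal{V}.
\]
The operator $\mathcal{G}$ is symmetric. Let $\mathcal{F}_\infty$ be the set of all $\mathcal{G}k$ with $k\in C_c^\infty(\omega_0)$ of mean zero. Such a $k$ is the curl of a force supported in $\omega_0$. Hence the elements of $\mathcal{F}_\infty$ are admissible, and they are flows in $\tO\setminus\overline{\omega_0}$.

Fix $t_0$ and $\rho_1<\rho'<\rho''<\rho_2$. Set $U'=f_{t_0}(\D_{\rho'})$ and $U''=f_{t_0}(\D_{\rho''})$. Suppose that $k\in L^2(U')$ is orthogonal to $\mathcal{F}_\infty$. Then $\mathcal{G}k$ is constant on $\omega_0$. It is analytic in the connected set $\tO\setminus\overline{U'}$, so it is constant there, and the constant is zero by the definition of $\mathcal{V}$. For every flow $v$ in $U''$ we thus have $\int kv=\int\mathcal{G}k\,\Delta^2v=0$. Therefore all flows in $U''$ belong to the closure of $\mathcal{F}_\infty$ in $L^2(U')$.

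The flows bounded by $1$ in $U''$ form a relatively compact subset of $L^2(U')$. They are therefore approximated uniformly, to any accuracy, by their orthogonal projections on a suitable finite-dimensional space of restrictions of elements of $\mathcal{F}_\infty$. Lifting a basis of this space to $\mathcal{F}_\infty$ defines a linear operator of finite rank.

For $t$ near $t_0$, the set $f_t(\overline{\D_{\rho_1}})$ lies in a fixed compact subset of $U'$, and $U''\subset f_t(\D_{\rho_2})$. By interior estimates, the operator satisfies the required inequality for these $t$. A finite partition of unity on $[-1,1]$ completes the proof.\qed

\end{document}
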